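# The Optimal Cost of Training with Partial Gradients Under an Arbitrary Cost Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive training and coordinate descent save computation by evaluating only some blocks of the gradient. We determine how much can be saved in high-dimensional smooth convex optimization, for every smoothness matrix and every way of pricing sets of blocks. Let $\Gamma(\sigma)$ be the least expected cost of an unbiased gradient sketch with noise level $\sigma$, and let $\Lambda=\sup_\sigma\sigma\Gamma(\sigma)$. We prove that on $\mu$-strongly convex problems every randomized adaptive method pays $\Omega(\Lambda\mu^{-1/2}\log(1/\varepsilon))$, even for quadratics. We also give a method that attains this bound up to a factor $O(\log^2 s)$, where $s$ is the speedup over Nesterov's method that $\Lambda$ predicts. The same quantity governs the convex case. As an application, we show that the sketch of Randomized Progressive Training (Szlendak et al., 2023) is exactly optimal for diagonal smoothness matrices and submodular costs. For general matrices on $B$ blocks, every progressive method can lose a factor of order $\sqrt B$, and the exponent is sharp.

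## 1 Introduction

In a large model, some parts of the gradient are much cheaper to compute than others. Progressive Training (PT) (Karras et al., 2018) exploits this by working with a growing prefix of the layers. Szlendak, Gasanov and Richtárik (2023) introduced Randomized Progressive Training (RPT), which draws the prefix at random. They bounded its total cost in terms of a smoothness matrix $\mathbf L$ and the prices of the blocks, and they tuned the sampling probabilities to make this bound small.

Tuning one method leaves the underlying question open:

> *Given $\mathbf L$ and a price $c(S)$ for each set $S$ of gradient blocks, what is the least cost at which any method can minimize the objective?*

The space of methods is large. A method may query overlapping sets, choose them adaptively, reuse old answers, and predict expensive blocks from cheap ones. We show that, up to a logarithmic factor, the answer is determined by a static problem: how accurately a *single* gradient can be estimated on a given budget.

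### 1.1 Existing literature

Gruntkowska et al. (2025) extend RPT to non-Euclidean updates and to a cost model that reflects backpropagation. They too optimize the sampling distribution of a fixed algorithm.

Accelerated coordinate descent is available with importance sampling (Allen-Zhu et al., 2016; Nesterov & Stich, 2017), arbitrary sampling (Hanzely & Richtárik, 2019) and variance reduction (Hanzely et al., 2020). Safaryan et al. (2021) use smoothness matrices to design gradient compressors. Omiya et al. (2026) accelerate subspace methods under matrix smoothness and ask for sketches adapted to $\mathbf L$. Kovalev et al. (2022) obtain optimal query counts for two blocks and diagonal $\mathbf L$.

Lower bounds for randomized methods are known for finite sums (Woodworth & Srebro, 2016) and for quadratics with full gradients (Simchowitz, 2018; Braverman et al., 2020). Priced oracles have been studied for Lipschitz finite sums (Mohri et al., 2026) and for hierarchies of gradients with absolute errors (Paing & Jacot, 2026). We know of no earlier characterization for a general pair $(\mathbf L,c)$.

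### 1.2 Our contributions and organization of the paper

- In Section 2 we define the quantity $\Lambda$, give a dual description of it, and prove that it bounds the cost of **every** method from below. The constants are absolute, and we make no linear-span assumption.
- In Section 3 we propose Multiscale Progressive Training (MPT). It matches the lower bound up to a logarithmic factor that does not depend on the accuracy or on the strong convexity parameter.
- In Section 4 we determine how much can be lost by querying only nested sets, as PT and RPT do.

Appendix A contains the proofs, and Appendix B discusses the limits of the results.

### 1.3 Assumptions

The variable $x\in\mathbb R^{B\times m}$ consists of $B$ blocks, which are its rows. We use the Frobenius norm and write $\|x\|_{\mathbf M}^2=\langle x,\mathbf Mx\rangle$ for a $B\times B$ matrix $\mathbf M$. We fix a known $B\times B$ matrix $\mathbf L\succ0$ and put $L=\lambda_{\max}(\mathbf L)$.

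**Assumption 1.** The function $f$ is convex and differentiable, attains its minimum $f^*$ at a point $x^*$, and is $\mathbf L$-smooth:
$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_{\mathbf L}^2\quad\text{for all }x,y.$$

A *query* consists of a point $x$ and a nonempty set $S\subseteq[B]$. It returns $f(x)$ and the rows of $\nabla f(x)$ indexed by $S$, and it costs $c(S)>0$. We put $c(\emptyset)=0$. A *method* is any randomized rule that makes adaptive queries and outputs a point $\hat x$. Only queries are charged.

**Assumption 2.** The cost is monotone, subadditive ($c(S\cup S')\le c(S)+c(S')$), and normalized by $c([B])=1$.

Assumption 2 loses no generality, since we can replace $c(S)$ by the price of the cheapest family of queries covering $S$ and then rescale. We write $c_{\min}=\min_ic(\{i\})$.

We consider two regimes.

**Assumption 3.** $f$ is $\mu$-strongly convex and $f(0)-f^*\le\Delta$.

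**Assumption 4.** $\|x^*\|\le R$.

A method is *$\varepsilon$-accurate* on a class if $\mathbb E f(\hat x)-f^*\le\varepsilon$ for every $f$ in the class.

Our upper bounds hold for every $m$. In particular they cover unequal blocks and a full $d\times d$ smoothness matrix: take $m=1$, treat each coordinate as a block, and price a set of coordinates by the original blocks it meets.

## 2 The Cost of Estimating a Gradient

### 2.1 Sketches

**Definition 1.** A *sketch* is a random pair $(S,\mathbf C)$ taking finitely many values, where $\mathbf C\in\mathbb R^{B\times B}$ has zero columns outside $S$. It is *unbiased* if $\mathbb E\mathbf C=\mathbf I$. Its *error* is
$$\operatorname{err}(\mathbf C)=\lambda_{\max}\Big(\mathbf L^{1/2}\,\mathbb E\big[(\mathbf C-\mathbf I)^\top(\mathbf C-\mathbf I)\big]\,\mathbf L^{1/2}\Big).$$

Thus $\mathbf C\nabla f(x)$ can be computed at cost $c(S)$, and $\mathbb E\|\mathbf Cv-v\|^2\le\operatorname{err}(\mathbf C)\|v\|^2_{\mathbf L^{-1}}$ for all $v$.

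For a diagonal sketch with probability matrix $\mathbf P$, the error is $\lambda_{\max}(\mathbf L^{1/2}(\mathbf P^{-1}-\mathbf I)\mathbf L^{1/2})$. This is a centered version of the quantity $L_{\mathbf P}$ of Szlendak et al. (2023). A non-diagonal sketch can also predict blocks that it did not query.

### 2.2 Key quantity: $\Lambda$

**Definition 2.** For $\sigma>0$, let $\Gamma(\sigma)$ be the infimum of $\mathbb Ec(S)$ over unbiased sketches with $\operatorname{err}(\mathbf C)\le\sigma^2$. Put
$$\Lambda=\sup_{\sigma>0}\sigma\,\Gamma(\sigma),\qquad \bar\Lambda=\Big(\sum_{j\in\mathbb Z}\sqrt{2^j\,\Gamma(2^j)}\Big)^2,\qquad s=\frac{\sqrt L}{\Lambda}.$$

The lower bound is stated with $\Lambda$ and the upper bound with $\bar\Lambda$. The two are always close.

**Lemma 1.** We have $\Gamma>0$, $\;2\le s\le2/c_{\min}$, and $\;\Lambda/2\le\bar\Lambda\le100\,\Lambda\log_2^2s$.

We next describe $\Lambda$ from the adversary's side. For $g\sim N(0,\mathbf G)$ in $\mathbb R^B$, let $\mathbf G_{|S}$ be the conditional covariance of $g$ given $(g_i)_{i\in S}$.

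**Definition 3.** A pair $(b,\lambda)$ of positive numbers is *hard* if some $\mathbf G\succeq0$ satisfies
$$\operatorname{tr}(\mathbf L^{-1}\mathbf G)=1,\qquad\operatorname{tr}\mathbf G=\lambda,\qquad\operatorname{tr}\mathbf G_{|S}\ge\lambda/2\ \text{ whenever }c(S)<b.$$
Let $H$ be the supremum of $b\sqrt\lambda$ over hard pairs.

In words, no query cheaper than $b$ explains more than half the variance of the random gradient $g$.

**Lemma 2.** $H/4\le\Lambda\le350H$.

### 2.3 Lower bounds

**Theorem 1.** There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for every $B$, $\mathbf L$ and $c$, once $m$ is sufficiently large in terms of the other parameters.

1. Let $\mathbf L\succeq2\mu\mathbf I$ and $\varepsilon\le\varepsilon_0\Delta$. Every method that is $\varepsilon$-accurate on the quadratics satisfying Assumptions 1 and 3 has, on one of them, expected cost at least
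$$c_0\,\frac{\Lambda}{\sqrt\mu}\,\log\frac\Delta\varepsilon.$$
2. Let $\varepsilon\le\varepsilon_0\lambda_{\min}(\mathbf L)R^2/4$. Every method that is $\varepsilon$-accurate on the quadratics satisfying Assumptions 1 and 4 has, on one of them, expected cost at least $c_0\Lambda R/\sqrt\varepsilon$.

The proof starts from Nesterov's chain (Nesterov, 2004) and replaces each link by a Gaussian map built from a hard covariance. The usual zero-chain argument does not apply, because a cheap query may carry information about every link. We instead bound the *fraction* of each link that has been learned, and show that this knowledge advances by $O(1)$ links for every $b$ units of cost.

## 3 Multiscale Progressive Training (MPT)

### 3.1 MPT

MPT maintains a gradient estimate that is a sum of $K+1$ terms, which we call *levels*. Low levels use cheap, noisy sketches and are refreshed often. High levels use accurate sketches and are refreshed rarely.

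Fix $\nu\in(0,L]$. Let $K$ be the least integer with $2^K\ge\sqrt{2L/\nu}$, and put
$$a_k=2^{K-k}\quad(0\le k\le K),\qquad A=1+\sum_ka_k.$$
Let $\sigma_k$ be the power of two in $(a_k\sqrt\nu/8,\ a_k\sqrt\nu/4]$, and let $b_k=2\Gamma(\sigma_k)$. Level $k$ uses an unbiased sketch $\mathbf C_k$ with error at most $\sigma_k^2$ and expected cost at most $b_k$.

Level $k$ also has a *period* $\tau_k$. The periods are powers of two with $1=\tau_0\le\dots\le\tau_K$. We put $T=4\sum_ka_k\tau_k$.

**Algorithm 1 (one run of MPT).**

**Input:** points $x^{\rm in},z^{\rm in}$ and the parameter $\nu$. Set $(w_k,v_k)=(x^{\rm in},z^{\rm in})$ for all $k$.

**For** $t=0,\dots,T-1$:

1. Put $u=(v_0+\sum_ka_kw_k)/A$. Let $\xi_0=u$, and let $\xi_k=w_k$ for $1\le k\le K$.
2. For each $k$ with $\tau_k\mid t$, draw a fresh $\mathbf C_k$ and set
$$h_k=\mathbf C_k\big(\nabla f(\xi_k)-\nabla f(\xi_{k+1})\big),\qquad\text{where }\nabla f(\xi_{K+1}):=0.$$
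3. Put
$$z^t=\frac{\sum_ka_kv_k-\nu^{-1}\sum_kh_k}{A-1},\qquad x^t=\frac{z^t+\sum_ka_kw_k}{A}.$$
4. For each $k$ with $\tau_k\mid t+1$, set $(w_k,v_k)$ to the average of the last $\tau_k$ pairs $(x^i,z^i)$.

**Output:** $\bar x=\frac1T\sum_tx^t$.

**Remark 1.** The levels refreshed in Step 2 always form a prefix $0,\dots,k$. In this sense MPT is progressive, but it is the accuracy levels that are nested. The queried sets need not be nested, and all blocks may move at every iteration.

**Remark 2.** The telescoping estimator follows nested variance reduction (Zhou et al., 2018), and the pull towards a snapshot follows Katyusha (Allen-Zhu, 2017). Here *both* sequences are pulled towards their own averages at every time scale. The points $w_k$ keep the sketched differences small, and the points $v_k$ absorb the bias caused by reusing a sketch for $\tau_k$ iterations.

**Lemma 3.** Under Assumption 1,
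$$\mathbb Ef(\bar x)-f^*\le\tfrac14\big(f(x^{\rm in})-f^*\big)+\tfrac\nu8\|z^{\rm in}-x^*\|^2.$$

### 3.2 Choosing the periods $\tau_k$

The cost of a run is of order $\sum_ka_k\tau_k\cdot\sum_kb_k/\tau_k$. We balance it with the square-root rule that Szlendak et al. (2023) use for their probabilities.

**Lemma 4.** Let $\tau_k$ be the largest power of two not exceeding $\sqrt{a_0b_k/(a_kb_0)}$. Then one run has expected cost at most $512\,\bar\Lambda/\sqrt\nu$.

**Theorem 2.** Let Assumption 1 hold. Restarted MPT is $\varepsilon$-accurate at expected cost
$$O\Big(\frac{\bar\Lambda}{\sqrt\mu}\log\frac\Delta\varepsilon\Big)\ \text{ under Assumption 3, for }\varepsilon\le\Delta/2,\qquad O\Big(\frac{\bar\Lambda R}{\sqrt\varepsilon}\Big)\ \text{ under Assumption 4.}$$
The hidden constants are absolute.

Nesterov's method satisfies the same bounds with $\sqrt L$ in place of $\bar\Lambda$. Combining Lemma 1 with Theorems 1 and 2 gives our main result.

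**Corollary 1.** In both regimes of Theorem 1, and for every $\mathbf L$ and $c$, the best possible improvement in worst-case cost over Nesterov's method is by a factor between $\Omega(s/\log^2s)$ and $O(s)$.

## 4 Analysis of Progressive Training

Fix an ordering $\pi$ of the blocks. Call a method *$\pi$-progressive* if it queries only prefixes of $\pi$. This includes PT and RPT, with any schedule, momentum or preconditioner.

Such methods correspond to the cost $c_\pi(S)$, defined as the cost of the shortest prefix containing $S$. This cost satisfies Assumption 2, so Theorems 1 and 2 apply to it. Denote its key quantity by $\Lambda_\pi$. Clearly $\Lambda_\pi\ge\Lambda$.

**Proposition 1.** Let $\mathbf L=\operatorname{Diag}(L_1,\dots,L_B)$ with $L_1\ge\dots\ge L_B$, and let $c$ be submodular. Then $\Gamma(\sigma)$ is attained by
$$\mathbf C=\operatorname{Diag}\big(\mathbf 1\{U\le p_i\}/p_i\big),\qquad p_i=\frac{L_i}{L_i+\sigma^2},\qquad U\sim\text{Uniform}[0,1].$$
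In particular, $\Lambda_\pi=\Lambda$ for the identity ordering.

This is the PT-sketch of Szlendak et al. (2023), with the empty prefix allowed. Their cost model and that of Gruntkowska et al. (2025) are both submodular. Once the blocks interact, however, nested queries can be far from optimal.

**Theorem 3.**

1. For every $\mathbf L$ and $c$, some ordering satisfies $\Lambda_\pi=O(\sqrt B)\,\Lambda$.
2. For every $B\ge2$ there are a matrix $\mathbf L$ and additive costs such that $\bar\Lambda=O(1)$, while $\Lambda_\pi=\Omega(\sqrt B)$ for every ordering.

In the example of part 2, and in the regimes of Theorem 1, every progressive method therefore costs $\Omega(\sqrt B)$ times as much as MPT in the worst case. The guarantee of accelerated coordinate descent with importance sampling, which scales as $\sum_ic(\{i\})\sqrt{\mathbf L_{ii}}$, is also larger there by a factor $\Omega(\sqrt B)$.

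## A Proofs

Throughout, $\Pi_V$ denotes the orthogonal projector onto a subspace $V$.

### A.1 Proof of Lemma 1

The sketch that equals $\mathbf I/p$ with probability $p$, and $0$ otherwise, has error $L(1/p-1)$. Conversely, suppose an unbiased sketch has $S\ne\emptyset$ with probability $p$. By Cauchy–Schwarz, $\mathbb E\|\mathbf Cv\|^2\ge\|v\|^2/p$, so its error is at least $L(1/p-1)$. Hence
$$\frac{c_{\min}L}{L+\sigma^2}\le\Gamma(\sigma)\le\frac L{L+\sigma^2}.$$
This gives $\Gamma>0$ and $c_{\min}\sqrt L/2\le\Lambda\le\sqrt L/2$. Since $\Gamma$ is nonincreasing, $\Lambda\le2\sup_j2^j\Gamma(2^j)\le2\bar\Lambda$.

Finally, $\sigma\Gamma(\sigma)\le\min\{\sigma,\Lambda,L/\sigma\}$. In the sum defining $\bar\Lambda$, the ranges $2^j<\Lambda$ and $2^j>L/\Lambda$ each contribute at most $3.5\sqrt\Lambda$. At most $1+2\log_2s$ terms remain. Thus $\sqrt{\bar\Lambda}\le(8+2\log_2s)\sqrt\Lambda\le10\sqrt\Lambda\log_2s$. ∎

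### A.2 Proof of Lemma 2

Hard pairs have $b\le1$ and $\lambda\le L$, so $H$ is finite. Gaussian conditional means are linear, so
$$\operatorname{tr}\mathbf G_{|S}=\min_{\mathbf C}\operatorname{tr}\big((\mathbf C-\mathbf I)\mathbf G(\mathbf C-\mathbf I)^\top\big),\tag{1}$$
where $\mathbf C$ ranges over matrices with zero columns outside $S$.

Let $(b,\lambda)$ be hard. A sketch of expected cost at most $b/2$ has $c(S)<b$ with probability at least $1/2$. By (1), its error is at least $\lambda/4$. Hence $\Gamma(\sigma)\ge b/2$ for all $\sigma<\sqrt\lambda/2$, which gives $\Lambda\ge H/4$.

We prove the other inequality in three steps.

**Step 1: one covariance.** Let $0\ne\mathbf G\succeq0$ satisfy $\operatorname{tr}(\mathbf L^{-1}\mathbf G)\le1$, and let $S$ be a cheapest set with $\operatorname{tr}\mathbf G_{|S}<\frac12\operatorname{tr}\mathbf G$. The pair $\big(c(S),\operatorname{tr}\mathbf G/\operatorname{tr}(\mathbf L^{-1}\mathbf G)\big)$ is hard, so $c(S)\le H/\sqrt{\operatorname{tr}\mathbf G}$.

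Fix $b>0$. While the trace exceeds $16H^2/b^2$, replace $\mathbf G$ by $\mathbf G_{|S}\preceq\mathbf G$ and repeat. The trace at least halves each time, so the costs sum to at most $\frac b4\sum_{i\ge0}2^{-i/2}\le b$. Since $(\mathbf G_{|S})_{|S'}=\mathbf G_{|S\cup S'}$, the union $S^*$ of the chosen sets satisfies, for the original $\mathbf G$,
$$c(S^*)\le b,\qquad\operatorname{tr}\mathbf G_{|S^*}\le16H^2/b^2.$$

**Step 2: all covariances.** Let $\mathcal E$ be the convex hull of the matrices $\mathbf L^{1/2}(\mathbf C-\mathbf I)^\top(\mathbf C-\mathbf I)\mathbf L^{1/2}$, where $\mathbf C$ has zero columns outside some set of cost at most $b$. Let $\mathbf\Sigma\succeq0$ have unit trace. Step 1 with $\mathbf G=\mathbf L^{1/2}\mathbf\Sigma\mathbf L^{1/2}$, together with (1), gives $\mathbf E\in\mathcal E$ with $\operatorname{tr}(\mathbf\Sigma\mathbf E)\le16H^2/b^2$.

For a bilinear function on two convex sets, one of them compact, the infimum and supremum commute (Sion, 1958). Hence some $\mathbf E\in\mathcal E$ has $\lambda_{\max}(\mathbf E)\le32H^2/b^2$. Equivalently, there is a possibly biased sketch that always costs at most $b$ and has error at most $32H^2/b^2$.

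**Step 3: removing the bias.** We use the randomized telescoping of Rhee & Glynn (2015). Let $J\ge0$ be least with $2^Jb\ge1$. For $j<J$, let $\mathbf D_j$ be the sketch of Step 2 with budget $2^jb$, and let $\mathbf D_J=\mathbf I$. With an independent $U\sim\text{Uniform}[0,1]$, put
$$\mathbf C=\mathbf D_0+\sum_{j=1}^J3^j\,\mathbf 1\{U\le3^{-j}\}\,(\mathbf D_j-\mathbf D_{j-1}).$$
This sketch is unbiased, and its expected cost is at most $\sum_j3^{-j}2^jb\le3b$. By Minkowski's inequality,
$$\sqrt{\operatorname{err}(\mathbf C)}\le\frac{\sqrt{32}H}b\Big(1+\sum_{j\ge1}3^{j/2}\big(2^{-j}+2^{1-j}\big)\Big)\le\frac{116H}b.$$
Taking $b=116H/\sigma$ gives $\sigma\Gamma(\sigma)\le348H$. ∎

### A.3 Proof of Theorem 1

Part 2 follows from part 1 with $\Delta=\varepsilon/\varepsilon_0$ and $\mu=2\Delta/R^2$, because Assumption 3 then implies $\|x^*\|\le R$. We prove part 1.

#### The covariance

By Lemma 2 there is a hard pair $(b,4\lambda)$ with $b\sqrt\lambda\ge H/4\ge\Lambda/1400$. Let $\mathbf G'$ be its covariance. Since $\mathbf L\succeq2\mu\mathbf I$, we have $\lambda\ge\mu/2$.

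Let $\mathbf Q$ project onto the eigenspaces of $\mathbf L$ with eigenvalues at least $\lambda$, and let $\mathbf Q^\perp=\mathbf I-\mathbf Q$. From $\mathbf Q^\perp\preceq\lambda\mathbf L^{-1}$ we get $\operatorname{tr}(\mathbf Q^\perp\mathbf G')\le\lambda$. Therefore $\operatorname{tr}(\mathbf Q\mathbf G')\in[3\lambda,4\lambda]$, and $\operatorname{tr}(\mathbf Q\mathbf G'_{|S})\ge\lambda$ whenever $c(S)<b$. The matrix $\mathbf G=\mathbf G'/\operatorname{tr}(\mathbf Q\mathbf G')$ thus satisfies
$$\operatorname{tr}(\mathbf Q\mathbf G)=1,\qquad\operatorname{tr}(\mathbf L^{-1}\mathbf G)\le\frac1{3\lambda},\qquad\operatorname{tr}(\mathbf Q\mathbf G_{|S})\ge\frac14\ \text{ if }c(S)<b.\tag{2}$$

Define
$$a=\lambda/8,\qquad\mathbf M=\mathbf Q^\perp(\mathbf L/8+\mu\mathbf I)^{-1},\qquad\eta=\operatorname{tr}(\mathbf M\mathbf G),\qquad a'=\frac a{1+a\eta}.$$
By (2), $a\eta\le1/3$, so $3\lambda/32\le a'\le a$. Let $q\in(0,1)$ solve $a'(1-q)^2=\mu q$. Put $\rho=a'(1-q)$ and $\beta=\rho+\mu=\mu/(1-q)$. Then
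$$\log(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{\mu/a'}\le4\sqrt{\mu/\lambda}.\tag{3}$$
The rescaling $f\mapsto t^2f(\cdot/t)$ preserves Hessians, so we may assume $\Delta=\beta$.

#### The random quadratic

Fix an integer $N$, to be chosen below, and a large integer $\omega$. Split the columns of $x$ into groups
$$x_{(k)}\in X_k=\mathbb R^{B\times m_k},\qquad m_k=\omega^k,\qquad0\le k\le N.$$
Any further columns enter the objective only through $\frac\mu2\|\cdot\|^2$ and can be ignored.

Let $\Xi_1,\dots,\Xi_N$ be independent standard Gaussian tensors, with $\Xi_k\in\mathbb R^B\otimes\mathbb R^{m_k}\otimes X_{k-1}$. We view $\Xi_k$ as a linear map $X_{k-1}\to X_k$ and put $W_k=m_k^{-1/2}\mathbf G^{1/2}\Xi_k$. Choose a unit vector $y_0\in X_0$ with $\mathbf Qy_0=y_0$, and let
$$y_k=\mathbf QW_ky_{k-1},\qquad r_k(x)=W_k^*x_{(k)}-\mathbf Qx_{(k-1)}.$$
By (2), $\mathbb E\|y_k\|^2=1$. The objective is
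$$f(x)=\frac a2\sum_{k=1}^N\|r_k(x)\|^2+\frac\rho2\|\mathbf Qx_{(N)}\|^2+\frac1{16}\|\mathbf Q^\perp x\|_{\mathbf L}^2+\frac\mu2\|x\|^2-\beta\langle y_0,x_{(0)}\rangle.$$
It is always $\mu$-strongly convex. Its minimizer turns out to be close to the point $\tilde x$ given by
$$\tilde x_{(0)}=y_0,\qquad\tilde x_{(k)}=q^ky_k+\rho q^{k-1}\mathbf MW_ky_{k-1}.$$
Note that $\mathbf Q\tilde x_{(k)}=q^ky_k$.

**Lemma 5.** As $\omega\to\infty$, the probability that $f$ satisfies Assumptions 1 and 3 tends to one. Moreover, $\|y_k\|\to1$ and $\|\tilde x-x^*\|\to0$ in probability.

*Proof.* For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Apply this to the $m_k\times B^2m_{k-1}$ matrix formed by placing the $B$ slices $\Xi_{k,i}$ of $\Xi_k$ side by side. It gives $\|\Xi_{k,i}^\top\Xi_{k,j}/m_k-\delta_{ij}I\|_{\rm op}\to0$. Hence, for each fixed $B\times B$ matrix $\mathbf A$,
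$$\|W_k^*\mathbf AW_k-\operatorname{tr}(\mathbf A\mathbf G)I\|_{\rm op}\to0\quad\text{in probability}.\tag{4}$$
In particular $\|y_k\|\to1$, and $\|W_k\|_{\rm op}$ is bounded in probability.

By (2) and (4), with probability tending to one, $\lambda\|W_k^*v\|^2\le\|v\|_{\mathbf L}^2$ for all $k$ and $v$. Also $\lambda\|\mathbf Qv\|^2\le\|\mathbf Qv\|_{\mathbf L}^2$ and $\rho\le a$. On this event,
$$\langle x,\nabla^2f\,x\rangle\le\tfrac14\|x\|_{\mathbf L}^2+\tfrac14\|\mathbf Qx\|_{\mathbf L}^2+\tfrac18\|\mathbf Q^\perp x\|_{\mathbf L}^2+\mu\|x\|^2\le\|x\|_{\mathbf L}^2.$$

Below, $o(1)$ denotes a term whose norm tends to zero in probability. By (4),
$$a\,r_k(\tilde x)=a\,q^{k-1}(q+\rho\eta-1)\,y_{k-1}+o(1)=-\rho q^{k-1}y_{k-1}+o(1).$$
For $1\le k\le N$, group $k$ of $\nabla f(\tilde x)$ is therefore
$$-\rho q^{k-1}W_ky_{k-1}+\rho q^ky_k+\big(\tfrac18\mathbf L\mathbf Q^\perp+\mu\mathbf I\big)\tilde x_{(k)}+o(1).$$
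The second term comes from $r_{k+1}$ when $k<N$, and from $\frac\rho2\|\mathbf Qx_{(N)}\|^2$ when $k=N$.

Up to $o(1)$, the $\mathbf Q^\perp$ component vanishes by the definition of $\mathbf M$, and the $\mathbf Q$ component is $q^{k-1}(\mu q-\rho(1-q))y_k=0$. Group $0$ of the gradient is $(\rho+\mu-\beta)y_0+o(1)=o(1)$. Thus $\|\tilde x-x^*\|\le\|\nabla f(\tilde x)\|/\mu\to0$.

Finally, $f(0)-f^*=\frac\beta2\langle y_0,x^*_{(0)}\rangle\to\beta/2<\Delta$. ∎

#### What a method can learn

Consider a method whose total cost is always below $Jb$, for an integer $J\ge1$. It makes at most $n=\lceil Jb/c_{\min}\rceil$ queries. We answer a query $(x,S)$ in two steps:

- the *forward step* reveals $W_k^*x_{(k)}$, and hence $r_k(x)$, for all $k$;
- the *backward step* reveals the rows of $W_kr_k(x)$ indexed by $S$, for all $k$.

These data determine $f(x)$ and the requested rows of $\nabla f(x)$.

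Put $t_0=0$. Let $t_j$ be the first index $t$ such that queries $t_{j-1}+1,\dots,t$ have total cost at least $b$. Let $\mathcal F_0$ be generated by the method's random seed. For $j\ge1$, let $\mathcal F_j$ also contain everything revealed before the backward step of query $t_j$, or the whole transcript if $t_j$ does not exist. By the cost bound, $\mathcal F_J$ contains the whole transcript.

Define
$$p_k(j)=\sup_V\mathbb E\|\Pi_Vy_k\|^2,$$
where $V$ ranges over $\mathcal F_j$-measurable subspaces of $X_k$ of dimension at most $n$.

**Lemma 6.** $p_k(j)\le2^j(7/8)^k+2knB/\omega$.

*Proof.* We have $p_0(j)\le1$, and $p_k(0)\le n/m_k$ for $k\ge1$. By induction on $k$, it suffices to show that for $j,k\ge1$,
$$p_k(j)\le\tfrac14\,p_{k-1}(j-1)+\tfrac34\,p_{k-1}(j)+2nB/\omega.\tag{5}$$

*The posterior.* Every revealed number is a linear functional of a single tensor $\Xi_k$, with coefficients determined by what was revealed earlier. Conditioning on these numbers one at a time shows that, given $\mathcal F_j$, the tensors are independent Gaussians. The covariance of $\Xi_k$ is $I-\Pi_{\mathcal M}$, where $\mathcal M$ is the span of the functionals applied to it. The stopping rule causes no difficulty, since stopping is the same as applying the zero functional from then on.

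Condition further on $\Xi_1,\dots,\Xi_{k-1}$. This fixes $y=y_{k-1}$ and leaves the conditional law of $\Xi_k$ unchanged. We have $y_k=\Psi\,\Xi_k$, where
$$\Psi=m_k^{-1/2}\,\mathbf Q\mathbf G^{1/2}\otimes I_{m_k}\otimes y^\top,\qquad\|\Psi\|_F^2=\|y\|^2,\qquad\|\Psi\|_{\rm op}^2\le\|y\|^2/m_k.$$
The conditional covariance of $y_k$ has trace $\|y\|^2-\|\Psi\Pi_{\mathcal M}\|_F^2$ and operator norm at most $\|y\|^2/m_k$. Since $\mathbb E\|y_k\|^2=\mathbb E\|y\|^2=1$, the conditional mean of $y_k$ has second moment $\mathbb E\|\Psi\Pi_{\mathcal M}\|_F^2$. Hence
$$p_k(j)\le\mathbb E\|\Psi\Pi_{\mathcal M}\|_F^2+n/m_k.\tag{6}$$

*The measured directions.* Let $V_i\subseteq X_{k-1}$ be the span of the residuals $r_k(x)$ revealed in $\mathcal F_i$, with $V_0=\{0\}$. It is $\mathcal F_i$-measurable and has dimension at most $n$. Let $V'$ be the orthogonal complement of $V_{j-1}$ in $V_j$.

Let $S$ be the union of the sets queried strictly after $t_{j-1}$ whose backward steps belong to $\mathcal F_j$. It is empty if $t_{j-1}$ does not exist. By subadditivity, $c(S)<b$. Put $E_S=\operatorname{span}\{\mathbf G^{1/2}e_i:i\in S\}$.

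A backward functional is a multiple of $\mathbf G^{1/2}e_i\otimes e_\alpha\otimes r_k(x)$. For queries up to and including $t_{j-1}$, the residual lies in $V_{j-1}$. For the later ones, $i\in S$ and the residual lies in $V_j$. So all backward functionals in $\mathcal F_j$ belong to
$$\mathcal N=\big(\mathbb R^B\otimes\mathbb R^{m_k}\otimes V_{j-1}\big)\oplus\big(E_S\otimes\mathbb R^{m_k}\otimes V'\big).$$
Since $\mathbf G^{1/2}\Pi_{E_S}\mathbf G^{1/2}=\mathbf G-\mathbf G_{|S}$, the bounds (2) give
$$\|\Psi\Pi_{\mathcal N}\|_F^2=\|\Pi_{V_{j-1}}y\|^2+\big(1-\operatorname{tr}(\mathbf Q\mathbf G_{|S})\big)\|\Pi_{V'}y\|^2\le\tfrac14\|\Pi_{V_{j-1}}y\|^2+\tfrac34\|\Pi_{V_j}y\|^2.$$

There are at most $nBm_{k-1}$ forward functionals of $\Xi_k$. Adding them to $\mathcal N$ yields a space containing $\mathcal M$, and it increases the squared norm above by at most $nBm_{k-1}\|\Psi\|_{\rm op}^2\le nB\|y\|^2/\omega$. Taking expectations and substituting into (6) proves (5). ∎

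#### Conclusion

Let $\ell=\log(\Delta/\varepsilon)$, and choose $\varepsilon_0$ so that $\ell\ge1000$. Suppose an $\varepsilon$-accurate method has expected cost at most
$$\mathcal T=\frac{b\,\ell}{800}\sqrt{\frac\lambda\mu}$$
on every quadratic in the class. Put $J=\lceil8\mathcal T/b\rceil$ and $k_0=6(J+6)$. Choose $N$ so that
$$Z:=\sum_{k=k_0}^Nq^{2k}\ge\frac{q^{2k_0}}{2(1-q)},$$
which is possible because $1-q^2<2(1-q)$.

Run the method on $f$. Abort it, with output $0$, just before its total cost would reach $Jb$. Let $\hat x$ be the resulting output, and let $\Pi_k$ project onto the span of $\mathbf Q\hat x_{(k)}$.

We now take $\omega$ large, in a way that does not depend on the method. Since $(7/8)^6<1/2$, Lemma 6 gives $\mathbb E\|\Pi_ky_k\|^2\le1/32$ for $k_0\le k\le N$. Consider four events:

1. $f$ is in the class, $\|y_k\|^2\ge3/4$ for all $k$, and $\|\tilde x-x^*\|\le\sqrt Z/5$;
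2. $\sum_{k=k_0}^Nq^{2k}\|\Pi_ky_k\|^2\le Z/4$;
3. the method is not aborted;
4. the output of the unaborted method has suboptimality at most $8\varepsilon$.

By Lemma 5, the first event has probability at least $7/8$. By Markov's inequality, for each of the other three, the probability that it fails while the first holds is at most $1/8$. So all four hold with positive probability. In that case,
$$\|\hat x-\tilde x\|^2\ge\sum_{k=k_0}^Nq^{2k}\big(\|y_k\|^2-\|\Pi_ky_k\|^2\big)\ge Z/2,$$
and therefore $\|\hat x-x^*\|^2\ge Z/4$. Strong convexity gives
$$8\varepsilon\ge\mu Z/8\ge\Delta q^{2k_0}/16.$$
Using (3) and $\lambda\ge\mu/2$, we obtain
$$\ell\le\log128+2k_0\log\frac1q\le5+48\Big(\frac{8\mathcal T}b+7\Big)\sqrt{\frac\mu\lambda}\le0.48\,\ell+481.$$
This contradicts $\ell\ge1000$. Since $b\sqrt\lambda\ge\Lambda/1400$, the theorem follows. ∎

### A.4 Proof of Lemma 3

Fix an iteration $t$, and let $u,w_k,v_k,\xi_k,h_k$ denote the values used in its Step 3. Put $\xi_{K+1}=x^*$ and
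$$\delta(x)=f(x)-f^*,\qquad D(x)=f(x)-f(u)-\langle\nabla f(u),x-u\rangle.$$
The function $D$ is nonnegative and $\mathbf L$-smooth. Evaluating it at $x-\mathbf L^{-1}\nabla D(x)$ gives
$$\|\nabla f(x)-\nabla f(u)\|_{\mathbf L^{-1}}^2\le2D(x).\tag{7}$$

**The $x$-step.** By Steps 1 and 3,
$$A(x^t-u)=z^t-v_0=(z^t-x^*)+(x^*-u)+\sum_ka_k(w_k-u).$$
Smoothness at $u$ therefore yields
$$A\delta(x^t)\le\sum_ka_k\delta(w_k)-D(x^*)-\sum_ka_kD(w_k)+\langle\nabla f(u),z^t-x^*\rangle+\frac L{2A}\|z^t-v_0\|^2.\tag{8}$$
Since $A\ge a_0\ge\sqrt{2L/\nu}$, we have $L/(2A)\le\nu a_0/4$.

**The $z$-step.** Step 3 says that $\sum_kh_k=\nu\sum_ka_k(v_k-z^t)$. Hence
$$\Big\langle\sum_kh_k,\,z^t-x^*\Big\rangle=\frac\nu2\sum_ka_k\Big(\|v_k-x^*\|^2-\|z^t-x^*\|^2-\|z^t-v_k\|^2\Big).\tag{9}$$

**The noise.** Let $d_k=\nabla f(\xi_k)-\nabla f(\xi_{k+1})$ and $\zeta_k=h_k-d_k$. Then $\nabla f(u)=\sum_kh_k-\sum_k\zeta_k$.

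Each period divides the next, so $d_k$ and $v_k$ are constant during a period of level $k$. They are determined before the sketch for that period is drawn. Thus $\mathbb E\langle\zeta_k,x^*-v_k\rangle=0$. Moreover, by (7),
$$\mathbb E\|\zeta_k\|^2\le\sigma_k^2\,\mathbb E\|d_k\|_{\mathbf L^{-1}}^2\le\frac{\nu a_k^2}4\,\mathbb E\big[D(\xi_k)+D(\xi_{k+1})\big].$$
Young's inequality, applied to $\langle\zeta_k,v_k-z^t\rangle$, now gives
$$\mathbb E\langle\zeta_k,x^*-z^t\rangle\le\frac{a_k}4\mathbb E\big[D(\xi_k)+D(\xi_{k+1})\big]+\frac{\nu a_k}4\mathbb E\|z^t-v_k\|^2.\tag{10}$$

**Summation.** Sum (10) over $k$. We have $D(\xi_0)=0$. For $k\ge1$ the term $D(w_k)$ receives weight $(a_k+a_{k-1})/4\le a_k$, and $D(x^*)$ receives weight $1/4$. These terms are absorbed by (8). The terms $\|z^t-v_k\|^2$ in (8) and (10) are absorbed by (9).

Writing $\Phi(x,z)=\delta(x)+\frac\nu2\|z-x^*\|^2$ and restoring the time index, we obtain
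$$\mathbb E\,\delta(x^t)\le\sum_ka_k\,\mathbb E\big[\Phi(w_k^t,v_k^t)-\Phi(x^t,z^t)\big].$$
The function $\Phi$ is convex and nonnegative. After the first period of level $k$, the pair $(w_k^t,v_k^t)$ is the average over the previous period. Jensen's inequality gives
$$\sum_{t<T}\Phi(w_k^t,v_k^t)\le\tau_k\Phi(x^{\rm in},z^{\rm in})+\sum_{t<T}\Phi(x^t,z^t).$$
Hence $\sum_{t<T}\mathbb E\,\delta(x^t)\le\frac T4\Phi(x^{\rm in},z^{\rm in})$, and convexity of $\delta$ completes the proof. ∎

### A.5 Proof of Lemma 4

The ratio $b_k/a_k$ is increasing in $k$, so the periods are admissible. Level $k$ is refreshed $\lceil T/\tau_k\rceil\le2T/\tau_k$ times, and each refresh has expected cost at most $2b_k$. The total is at most
$$16\sum_ka_k\tau_k\cdot\sum_k\frac{b_k}{\tau_k}\le32\Big(\sum_k\sqrt{a_kb_k}\Big)^2.$$
It remains to note that $a_kb_k\le16\,\sigma_k\Gamma(\sigma_k)/\sqrt\nu$ and that the $\sigma_k$ are distinct powers of two. ∎

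### A.6 Proof of Theorem 2

In both cases we start at $0$ and use the output of each run as $x^{\rm in}$ for the next.

Under Assumption 3, take $\nu=\mu$ and $z^{\rm in}=x^{\rm in}$. Since $\frac\mu8\|x^{\rm in}-x^*\|^2\le\frac14\delta(x^{\rm in})$, each run halves the expected suboptimality. So $\lceil\log_2(\Delta/\varepsilon)\rceil$ runs suffice, and Lemma 4 bounds their cost.

Under Assumption 4, take $z^{\rm in}=0$ in every run and $\nu_j=2^{-j}L$ in run $j\ge1$. Let $\delta_j$ be the expected suboptimality after $j$ runs. Then $\delta_0\le LR^2/2$ and $\delta_j\le\delta_{j-1}/4+\nu_jR^2/8$, so $\delta_j\le\nu_jR^2/2$ by induction. Stop at the first $j\ge0$ with $\nu_jR^2/2\le\varepsilon$. Every executed run has $\nu_j>\varepsilon/R^2$, and the costs in Lemma 4 form a geometric series. ∎

### A.7 Proof of Proposition 1

The given sketch is unbiased and has error $\max_iL_i(1/p_i-1)=\sigma^2$.

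Take any unbiased sketch with error at most $\sigma^2$, and put $p_i'=\Pr(i\in S)$. The entry $\mathbf C_{ii}$ has mean one and vanishes unless $i\in S$. Hence $\sigma^2\ge L_i\operatorname{Var}(\mathbf C_{ii})\ge L_i(1/p_i'-1)$, that is, $p_i'\ge p_i$.

Among random sets with given marginals, the nested one minimizes the expectation of a submodular function (Lovász, 1983). Together with monotonicity, this gives
$$\mathbb Ec(S)\ge\mathbb Ec(\{i:U\le p_i'\})\ge\mathbb Ec(\{i:U\le p_i\}).\qquad∎$$

### A.8 Proof of Theorem 3

**Part 1.** For each $j\in\mathbb Z$, take a sketch with error at most $4^j$ and expected cost at most $2\Lambda2^{-j}$. By Markov's inequality, it has a realization $(S_j,\mathbf C_j)$ with
$$c(S_j)\le6\Lambda2^{-j},\qquad\|(\mathbf C_j-\mathbf I)\mathbf L^{1/2}\|_F^2\le3B\,4^j.$$
The set $S_j$ is empty for large $j$. Let $\pi$ list the blocks in order of first appearance as $j$ decreases, followed by any remaining blocks. Then $c_\pi(S_j)\le c\big(\bigcup_{i\ge j}S_i\big)\le12\Lambda2^{-j}$.

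Let $(b,\lambda)$ be hard for $c_\pi$, with covariance $\mathbf G$. Take the least $j$ with $12\Lambda2^{-j}<b$, so that $2^j\le24\Lambda/b$. By (1),
$$\lambda/2\le\operatorname{tr}\mathbf G_{|S_j}\le3B\,4^j.$$
Thus $b\sqrt\lambda\le24\sqrt{6B}\,\Lambda$, and Lemma 2 applied to $c_\pi$ gives the claim.

**Part 2.** The example is inspired by the embedding of finite sums into coordinate descent (Hanzely et al., 2020). Put $n=B-1$. Blocks $1,\dots,n$ cost $1/(2n)$ each, and block $B$ costs $1/2$. Let $\mathbf L=\mathbf A\mathbf A^\top$, where
$$\mathbf Aw=(w_1,\dots,w_n,\ w_1+\dots+w_B).$$

Let $\chi_1,\dots,\chi_B$ be independent Bernoulli variables with mean $p=2/(2+\sigma^2)$, and put $\mathbf C=\mathbf A\operatorname{Diag}(\chi_i/p)\mathbf A^{-1}$. This unbiased sketch needs the set $\{i:\chi_i=1\}$ if $\chi_B=0$, and all blocks otherwise. Its expected cost is at most $3p/2$. Since $\|\mathbf Ae_i\|^2\le2$, its error is at most $2(1/p-1)=\sigma^2$. Hence $\Gamma(\sigma)\le3/(2+\sigma^2)$ and $\bar\Lambda=O(1)$.

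Now fix any ordering, and let $S_0$ be its longest prefix of cost below $1/4$. This prefix omits block $B$, and the set $M=[n]\setminus S_0$ has more than $n/2$ elements. Put $g=\mathbf A\mathbf 1_M/\sqrt{|M|}$ and $\mathbf G=gg^\top$. Then $\operatorname{tr}(\mathbf L^{-1}\mathbf G)=1$ and $\operatorname{tr}\mathbf G=1+|M|\ge B/2$.

The vector $g$ vanishes on $S_0$, so $\mathbf G_{|S}=\mathbf G$ whenever $c_\pi(S)<1/4$. The pair $(1/4,\,1+|M|)$ is therefore hard for $c_\pi$, and Lemma 2 gives $\Lambda_\pi\ge\sqrt{B/2}/16$. ∎

## B Discussion about tightness and scope

**The logarithmic gap.** Suppose that $\sigma\Gamma(\sigma)\le C\Lambda\min\{\sigma/\sigma_*,\sigma_*/\sigma\}^\theta$ for some $C,\theta,\sigma_*>0$. Then the sum defining $\bar\Lambda$ is dominated by a geometric series, and Theorems 1 and 2 match up to a constant depending only on $C$ and $\theta$. The gap arises when many noise levels come close to the supremum. We do not determine the exact order in that case.

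**Dimension.** Theorem 1 concerns guarantees that do not depend on the block dimension. Our construction uses a dimension exponential in the length of the chain. We have not optimized this dimension or the constants, and faster methods may exist for small blocks.

**Model.** We assume that $\mathbf L$ is known and charge only for queries. Near-optimal sketches are chosen once for each pair $(\mathbf L,c)$, and we give no polynomial-time procedure for finding them in general. Nonconvex objectives and noisy gradients are not covered.
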